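\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{oss}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}

\title{The exact flocking region under decaying persistent excitation on rooted strings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Cucker--Smale model with bounded time delays and communication failures. The weights, integrated over windows of fixed length, are at least a multiple of $(1+t)^{-\beta}$. The influence function is bounded, continuous, and at least $(1+z)^{-\eta}$ at distance $z$. In this setting Cicolani, Continelli and Pignotti proved flocking on rooted digraphs of depth $\gamma$ when $(\eta+\beta)\gamma<1$.

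We find the exact condition for every rooted \emph{string}, that is, every rooted digraph whose underlying graph is a path. For $0<\eta<1$, flocking is guaranteed if and only if $\beta\le(\eta+\beta)(1-\eta)^g$, where $g\le\gamma$ is an explicit integer. For the power-law influence function, the exact condition is $\eta+g\beta\le1$. The proof rests on an estimate for delayed averaging on a string with bounded weights, which shows that the end agent has bounded variation without any connectivity or balance assumption.

On the class of all rooted digraphs of depth $\gamma\ge2$, with $\eta>0$, the exact condition is $(\eta+\beta)\gamma\le1$. Beyond it, flocking fails on a tree with one branch point, for a nonmonotone influence function.
\end{abstract}

\section{Introduction}

Alignment models describe how a group of agents comes to share a velocity, or an opinion, when each agent only averages what it receives from its neighbours. The reference model for velocities is due to Cucker and Smale \cite{CS}. If all agents communicate at all times through a positive nonincreasing influence function $\psi$, every solution flocks as soon as $\psi$ is not integrable \cite{HL}.

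Several features of real networks have since been added to this picture. Transmission delays need not be small for flocking to persist \cite{RC}. Interactions may be restricted to a digraph. Acyclic digraphs were treated in \cite{Shen}, while on general rooted digraphs the conditions of \cite{DQ,DHK} require a decay exponent of $\psi$ inversely proportional to the depth. Links may also fail temporarily, and this is usually controlled by a Persistence Excitation Condition \cite{BF,ABR,ABR2,Cont}. The three effects are combined in \cite{CCP}.

Our starting point is the recent work of Cicolani, Continelli and Pignotti \cite{CCP2}, where the excitation is allowed to fade. They assume that the weight $\alpha_{ij}$ of each arc and the influence function satisfy
\begin{equation}\label{hyp}
\int_t^{t+T}\alpha_{ij}(s)\,ds\ge\frac{\tilde\alpha}{(1+t)^\beta},\qquad \psi(z)\ge\frac1{(1+z)^\eta},
\end{equation}
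with $\psi$ bounded and continuous but not necessarily monotone. For arbitrary bounded delays they prove flocking when
\begin{equation}\label{old}
(\eta+\beta)\gamma_r<1,
\end{equation}
where $\gamma_r$ is the largest distance from a root $r$ \cite[Theorem 4.1]{CCP2}.

We ask how far \eqref{old} can be relaxed. Our main result, Theorem \ref{main}, answers this for every rooted string. Strings are the nearest-neighbour topologies used for platoons (see e.g.\ \cite{CKP}), and we let each link be one-way or two-way. For $0<\eta<1$, the assumptions \eqref{hyp} guarantee flocking on a given rooted string if and only if
\begin{equation}\label{curve}
(1-\eta)^g\ge\frac{\beta}{\eta+\beta},
\end{equation}
where $g\le\gamma_r$ is read off from the strong components. Replacing $(1-\eta)^g$ by the smaller quantity $1-g\eta$ gives $(\eta+\beta)g\le1$. Thus a condition of type \eqref{old} is the linearization of the true one. For $g\ge2$ the true boundary is curved, and every $\eta<1$ is admissible for small $\beta>0$, however long the string.

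The theorem also gives the exact region under a quantitative bound on the local oscillation of $\psi$. For power laws this region is $\eta+g\beta\le1$. The curve \eqref{curve} is attained by rapidly oscillating influence functions.

Some restriction on the digraph is necessary. Theorem \ref{general} shows that, for $\eta>0$, equality may be allowed in \eqref{old} on every rooted digraph. It also shows that nothing more holds under \eqref{hyp} when a leader addresses the middle agent of a two-way string. So moving the leader from the end to the middle can destroy the guarantee of flocking, although it nearly halves the depth.

The proof of \eqref{old} bounds the length of every link by the diameter of the flock. We instead estimate the links one at a time, starting from a free end of the string, and integrate $\psi$ along each growing distance in the spirit of \cite{HL}. This requires a bound on the total interaction across the last link. Without delays, such a bound follows from the order structure of tridiagonal cooperative systems, whose study goes back to \cite{Smillie,Smith}. Pair-dependent delays destroy that structure, and Theorem \ref{flux} provides a substitute. Unlike the convergence results of \cite{HT} and, with delays, \cite{PC}, it assumes neither reciprocity nor connectivity.

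The closest work on the role of $\beta$ is by Martin and Girard \cite{MG}. For undelayed first-order systems they prove consensus when the ratio of reciprocal weights diverges slowly, with an exponent $\lfloor N/2\rfloor$, and they test this exponent on line graphs. Our examples use the same attenuation of influence along a line, together with geometrically weighted sums as in \cite{HT,MG}. Here the attenuation must also be consistent with the distances that the dynamics generates.

Section \ref{s2} contains the definitions. Section \ref{s3} proves the estimate for the first-order model on a string. Section \ref{s4} deduces the exact flocking region, and Section \ref{s5} deals with general rooted digraphs.

\section{Preliminary notions}\label{s2}

Let $\mathcal G$ be a digraph without loops on $N\ge2$ vertices. We set $\chi_{ij}=1$, and say that $i$ \emph{listens to} $j$, if there is an arc from $j$ to $i$. Otherwise $\chi_{ij}=0$. A vertex $r$ is a \emph{root} if every vertex can be reached from it, and then $\gamma_r:=\max_i\operatorname{dist}(r,i)$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

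\begin{defn}[Strings]
The digraph $\mathcal G$ is a \emph{string} if its vertices can be labelled $0,\dots,n$, with $n=N-1$, so that $\chi_{ij}=0$ unless $|i-j|=1$. Its strong components are intervals, which we call \emph{blocks}. If $\mathcal G$ is rooted, the roots form one block, of size $N_0$. Let $N_1,\dots,N_p$ be the sizes of the other blocks. The \emph{effective depth} is
\[
g:=\max\{\lfloor N_0/2\rfloor,N_1,\dots,N_p\}.
\]
\end{defn}

\begin{ex}
We always have $1\le g\le\gamma_r$. A one-way string has $g=1$, and a two-way string has $g=\lfloor N/2\rfloor$. If a leader who listens to nobody addresses one end of a two-way string, then $g=\gamma_r=N-1$.
\end{ex}

\begin{defn}[Decaying persistent excitation, \cite{CCP2}]
Let $\beta\ge0$. Measurable weights $\alpha_{ij}:[0,\infty)\to[0,1]$ satisfy $(\mathrm{PE}_\beta)$ if there are $T,\tilde\alpha>0$ such that the first inequality in \eqref{hyp} holds for all $t\ge0$ whenever $\chi_{ij}=1$.
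\end{defn}

\begin{defn}[Influence functions]
For $\eta>0$, let $\Psi(\eta)$ be the set of bounded continuous functions $\psi$ on $[0,\infty)$ with $\psi(z)\ge(1+z)^{-\eta}$. For $0\le\rho\le\eta$, let $\Psi(\eta,\rho)$ consist of those $\psi\in\Psi(\eta)$ such that, for every $B>0$ and some constant $L_B$,
\begin{equation}\label{rho}
\psi(z)\le L_B(1+z)^\rho\,\psi(z')\qquad\text{whenever }|z-z'|\le B.
\end{equation}
\end{defn}

\begin{oss}
Condition \eqref{rho} is automatic for $\rho=\eta$. Hence $\Psi(\eta,\eta)=\Psi(\eta)$ is the class considered in \cite{CCP2}. The power laws $(1+z)^{-\eta}$ and $(1+z^2)^{-\eta/2}$ belong to $\Psi(\eta,0)$.
\end{oss}

\section{The first-order alignment model}\label{s3}

Consider the system
\begin{equation}\label{lin}
\dot u_i(t)=\sum_{j}c_{ij}(t)\big(u_j(t-\tau_{ij}(t))-u_i(t)\big),\qquad u_i(t)\in\R^d.
\end{equation}
The coefficients $c_{ij}\ge0$ are measurable, vanish when $\chi_{ij}=0$, and satisfy $\sum_jc_{ij}\le K$ for some $K\ge1$. The delays are continuous with values in $[0,1]$; any other bound reduces to this one by a change of time unit. The opinions and the velocities in the models of \cite{CCP2} solve systems of this form, once the coefficients are evaluated along the solution.

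A \emph{solution from time $t_0$} is continuous on $[t_0-1,\infty)$, locally absolutely continuous on $[t_0,\infty)$, and satisfies \eqref{lin} for a.e.\ $t\ge t_0$. We set
\[
D(t):=\diam\{u_i(s):\ i\text{ a vertex},\ s\in[t-1,t]\}.
\]
On a string we also set, for integers $m\ge0$,
\begin{gather*}
\omega_k(m):=\diam\{u_j(s):\ j\in\{k-1,k\},\ s\in[m-1,m+1]\},\\
\mu_k(m):=\int_{m+2}^{m+3}c_{k,k-1}(t)\,dt,\qquad \nu_k(m):=\int_m^{m+1}c_{k,k+1}(t)\,dt.
\end{gather*}

\begin{thm}\label{flux}
Let $\mathcal G$ be a string, not necessarily rooted. There is $C=C(n,K,d)$ such that every solution of \eqref{lin} from time $0$ satisfies
\begin{equation}\label{bv}
\int_0^\infty|\dot u_n(t)|\,dt\le CD(0).
\end{equation}
Moreover, for $1\le k\le n$ and all integers $0\le m_0\le M$,
\begin{equation}\label{fl}
\sum_{m=m_0}^M\mu_k(m)\,\omega_k(m)\le C\Big(D(m_0)+\sum_{m=m_0}^M\nu_k(m)\,\omega_{k+1}(m)\Big),
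\end{equation}
where the last sum is absent if $k=n$.
\end{thm}

\begin{oss}
Without delays, \eqref{bv} holds because $\sum_k|u_k-u_{k-1}|$ decreases at rate at least $|\dot u_n|$. With delays, neighbours can overshoot each other and this sum can increase. The bound fails for interior agents, since one of them may move back and forth between two neighbours at rest.
\end{oss}

\subsection{Proof of the variation estimate}

We begin with two standard facts, valid on any digraph.

\begin{lem}\label{basic}
Let $u$ be a scalar solution from time $t_0$.
\begin{enumerate}
\item[(i)] Let $S$ be a set of vertices. Suppose that $u_i\le\ell$ on $[t_0-1,t_0]$ for $i\in S$, and that $u_j\le\ell$ on $[t_0-1,t_1]$ for each $j\notin S$ to which a vertex of $S$ listens. Then $u_i\le\ell$ on $[t_0,t_1]$ for $i\in S$. The same holds for lower bounds.
\item[(ii)] If $u\ge0$, then for all $i,j$ and $t\ge s\ge t_0$,
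\[
u_i(t)\ge e^{-K(t-s)}\Big(u_i(s)+\int_s^tc_{ij}(s')\,u_j(s'-\tau_{ij}(s'))\,ds'\Big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Part (ii) follows from variation of constants. The same formula, applied to $u_i-\ell$, shows that $E(t):=\max_{i\in S}\max_{[t_0,t]}(u_i-\ell)_+$ satisfies $E(t)\le K\int_{t_0}^tE$ on $[t_0,t_1]$. Hence $E=0$, which is (i).
\end{proof}

By (i), applied to all scalar projections, a vector solution stays in the convex hull of its values on $[t-1,t]$ after time $t$. In particular it is bounded and $D$ is nonincreasing.

For the rest of this section $\mathcal G$ is a string. Arguing coordinate by coordinate, we may take $d=1$. Put
\[
A:=e^{5K},\qquad\Lambda:=A^2,\qquad\mathcal X:=C([-1,0];\R^{n+1}).
\]
The history $u^t\in\mathcal X$ is given by $u^t(s)=u(t+s)$. For $\phi\in\mathcal X$ we write $\osc\phi:=\max_{k,s}\phi_k(s)-\min_{k,s}\phi_k(s)$. The following class of histories replaces the nonincreasing profiles of the undelayed theory.

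\begin{defn}[Graded histories]
A history $\phi\in\mathcal X$ is \emph{graded}, with \emph{envelope} $R_0\ge R_1\ge\dots\ge R_n\ge0$, if $0\le\phi_k\le R_k$ for all $k$ and each $k$ satisfies at least one of the following conditions:
\begin{enumerate}
\item[(a)] $\phi_k(0)\ge R_k/A$;
\item[(b)] for every vertex $j$ with $|j-k|\le1$, we have $R_j\ge R_k$ and $\phi_j\ge R_k/\Lambda$ on $[-1,0]$.
\end{enumerate}
\end{defn}

The flow preserves this class. In addition, the amount that reaches the end agent can be subtracted from the whole envelope.

\begin{lem}\label{split}
Let $u$ be a solution from time $t_0$ such that $u^{t_0}$ is graded with envelope $R$, and let $q:=u_n(t_0+4)$. Then $u^{t_0+5}=\hat\phi+\xi$, where $q/\Lambda\le\xi_k\le q$ for all $k$, and $\hat\phi$ is graded with an envelope $\hat R$ such that $\hat R_0\le R_0-q$.
\end{lem}

\begin{proof}
We may take $t_0=0$. By Lemma \ref{basic}, $0\le u\le R_0$ and
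\begin{equation}\label{har}
u_k(t)\ge u_k(s)/A\qquad(0\le s\le t\le5).
\end{equation}

\emph{Step 1.} We show that $u_k\ge R_k/\Lambda$ on $[0,5]$. If $k$ satisfies (a), this follows from \eqref{har}. Let $E(t):=\max_k\max_{[0,t]}(R_k/\Lambda-u_k)_+$. If $k$ satisfies (b), then $u_k(0)\ge R_k/\Lambda$, and every delayed value read by $k$ at time $s$ is at least $R_k/\Lambda-E(s)$. Variation of constants gives $E(t)\le K\int_0^tE$, so $E=0$.

\emph{Step 2.} We show that
\begin{equation}\label{qm}
u_j(s)\le\Lambda u_k(t)\qquad\text{for }j\ge k,\quad t\in[0,5],\quad s\in[-1,t].
\end{equation}
The number $\ell:=\max\{R_k,\max_{[0,t]}u_k\}$ is at most $\Lambda u_k(t)$, by Step 1 and \eqref{har}. The only outside vertex to which $S=\{k+1,\dots,n\}$ can listen is $k$. So Lemma \ref{basic}(i) gives $u_j\le\ell$ on $[-1,t]$ for all $j\ge k$.

\emph{Step 3.} We show that $u^5$ is graded with envelope $R'_k:=\max_{j\ge k}\max_{[4,5]}u_j$. If $u_k(s)\ge R_k'$ for some $s\in[0,5]$, then $k$ satisfies (a) by \eqref{har}. Otherwise $\max_{[0,5]}u_k<R'_k$, so $k<n$ and $R'_{k+1}=R'_k$. By Lemma \ref{basic}(i), started at time $1$, there must be $i>k$ and $s\in[0,1]$ with $u_i(s)\ge R'_k$. Then \eqref{qm} gives $u_j\ge R'_k/\Lambda$ on $[1,5]$ for all $j\le k+1$. Hence $k$ satisfies (b).

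\emph{Step 4.} We have $q\le R'_n\le R'_0\le R_0$, and $u^5_k\ge q/\Lambda$ for all $k$ by \eqref{qm}. If $q=0$, take $\xi=0$. Otherwise set $\hat R_k:=R'_k-q$ and
\[
\xi_k:=q\max\Big\{\frac{u^5_k}{R'_k},\frac1\Lambda\Big\},\qquad
\hat\phi_k:=u^5_k-\xi_k=\min\Big\{\Big(1-\frac q{R'_k}\Big)u^5_k,\ u^5_k-\frac q\Lambda\Big\}.
\]
Then $q/\Lambda\le\xi_k\le q$ and $0\le\hat\phi_k\le\hat R_k$. Suppose that $R'_j\ge R'_k$ and $u^5_j(s)\ge\lambda R'_k$ with $\lambda\ge1/\Lambda$. Then both terms in the minimum defining $\hat\phi_j(s)$ are at least $\lambda\hat R_k$. Taking $\lambda=1/A$ and $\lambda=1/\Lambda$ shows that (a) and (b) pass from $(u^5,R')$ to $(\hat\phi,\hat R)$.
\end{proof}

We can now sum any family of seminorms that the end agent controls.

\begin{prop}\label{sum}
For each integer $m\ge0$, let $p_m$ be a seminorm on the space of solutions from time $t_0+m$. Assume that $p_m$ vanishes on the constant solution $1$, and that $p_m(u)\le u_n(t_0+m+4)$ whenever $u\ge0$. Then every solution from time $t_0$ satisfies
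\[
\sum_{m\ge0}p_m(u)\le C(n,K)\osc u^{t_0}.
\]
\end{prop}

\begin{proof}
Since $\osc u^t$ is nonincreasing, we may treat the residue classes of $m$ modulo $5$ separately, and it suffices to consider multiples of $5$. Fix $M$. For $0\le l\le M$ and $\phi\in\mathcal X$, let $u$ be the solution with $u^{t_0+5l}=\phi$ and put
\[
S_l(\phi):=\sum_{i=l}^Mp_{5i}(u),\qquad S_{M+1}:=0.
\]
These are seminorms that vanish on constants. Let $W$ be the least number such that $S_l(\phi)\le W\osc\phi$ for all $l$ and $\phi$. Subtracting $\min\phi$ shows that each summand is at most $\osc\phi$, so $W\le M+1$. We must bound $W$ independently of $M$.

\emph{Graded histories.} If $\phi$ is graded with envelope $R$, Lemma \ref{split} gives
\[
S_l(\phi)\le q+(1-1/\Lambda)Wq+S_{l+1}(\hat\phi).
\]
By downward induction on $l$,
\begin{equation}\label{gr}
S_l(\phi)\le\big(1+(1-1/\Lambda)W\big)R_0.
\end{equation}

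\emph{General histories.} Let $0\le\phi\le1$, let $f$ be the history five time units later, and write $S:=S_{l+1}$. Then $S_l(\phi)\le1+S(f)$. We apply Lemma \ref{basic}(ii) to $u$ and to $1-u$. For all $k$ and $s\in[-1,0]$ this gives
\begin{equation}\label{hf}
f_k(0)\ge f_k(s)/A,\qquad 1-f_k(0)\ge(1-f_k(s))/A.
\end{equation}
It also shows that $f_k\le1-\frac1{2A}$ on $[-1,0]$ if $\phi_k(0)\le\frac12$, and that $f_k\ge\frac1{2A}$ on $[-1,0]$ otherwise.

For $0\le j\le n+1$, put $\delta_j:=\Lambda^{j-n-1}/(2A)$ and
\[
\mathcal B_j:=\{\xi\in\mathcal X:\ \xi_k=f_k\text{ for }k<j,\quad \delta_j\le\xi_k\le1-\delta_j\text{ for }k\ge j\},\qquad W_j:=\sup_{\mathcal B_j}S.
\]
Thus $W_{n+1}=S(f)$ and $W_0\le(1-2\delta_0)W$. We claim that
\begin{equation}\label{rec}
W_{j+1}\le\tfrac12(W+2)+\tfrac12W_j\qquad(0\le j\le n).
\end{equation}

Let $\xi\in\mathcal B_{j+1}$. Define $\xi^\pm$ by adding $\pm\delta_j$ to the components $k\ge j$, so that $\xi=\frac12(\xi^++\xi^-)$. Suppose first that $f_j\le1-\frac1{2A}$. Then $0\le\xi_k\le1-\delta_{j+1}$ for $k\ge j$, and so $\xi^+\in\mathcal B_j$. Put $Q:=\Lambda/(\Lambda-1)\le2$ and $\zeta:=\xi^-+Q/\Lambda$, and define
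\[
R_k:=Q-\delta_{j+1}\quad(k\ge j),\qquad R_k:=\max\{R_{k+1},\max\zeta_k\}\quad(k<j).
\]
Since $1+Q/\Lambda=Q$ and $\delta_{j+1}=\Lambda\delta_j$, we have $R_k/\Lambda\le\zeta_k\le R_k\le Q$ for all $k$. Hence $k$ satisfies (b) if $k=n$ or $R_k=R_{k+1}$. In the remaining case $k<j$ and $R_k=\max\zeta_k$, so $k$ satisfies (a) by \eqref{hf}. Thus $\zeta$ is graded, and \eqref{gr} gives $S(\xi^-)=S(\zeta)\le W+2$.

If instead $f_j\ge\frac1{2A}$, then $\xi^-\in\mathcal B_j$. The same argument with $\zeta:=1-\xi^++Q/\Lambda$ gives $S(\xi^+)\le W+2$. This proves \eqref{rec}.

Iterating \eqref{rec}, we find
\[
W+2-S(f)\ge2^{-n-1}(W+2-W_0)\ge2^{-n}\delta_0W.
\]
Therefore $S_l(\phi)\le W+3-2^{-n}\delta_0W$. Taking the supremum over $l$ and $\phi$ yields $W\le3\cdot2^n/\delta_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{flux}]
A nonnegative solution from time $m$ satisfies $\dot u_n\ge-Ku_n$, hence $|\dot u_n|\le\dot u_n+2Ku_n$. By Lemma \ref{basic}(ii),
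\[
\int_m^{m+1}|\dot u_n|\le(1+2K)A\,u_n(m+4).
\]
So \eqref{bv} follows from Proposition \ref{sum}.

Next let $u\ge0$ be a solution from time $m-1$, and let $U_j:=\max_{[m-1,m+1]}u_j$. By Lemma \ref{basic}(ii), $u_j\ge U_j/A$ on $[m+1,m+3]$, and therefore $u_n(m+3)\ge\mu_n(m)U_{n-1}/\Lambda$. As $\mu_n(m)\le K\le A$, we obtain
\[
\mu_n(m)\,\omega_n(m)\le\mu_n(m)\max\{U_{n-1},U_n\}\le\Lambda u_n(m+3).
\]
The left-hand side is a seminorm in $u$ that vanishes on constants. Proposition \ref{sum} bounds its sum over $m>m_0$ by $CD(m_0)$, and the term $m=m_0$ is at most $KD(m_0)$. This proves \eqref{fl} for $k=n$, for every solution from time $m_0$.

Now let $k<n$. The \emph{truncated system} consists of the equations for the agents $0,\dots,k$, with $c_{k,k+1}$ replaced by $0$. Its end agent is $k$, so the case just proved applies to it. For an integer $l\ge m_0$, let $w^{(l)}$ agree with $(u_0,\dots,u_k)$ up to time $l$ and solve the truncated system afterwards. Up to time $M+1$,
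\begin{equation}\label{duh}
(u_0,\dots,u_k)=w^{(m_0)}+\sum_{l=m_0}^M\big(w^{(l+1)}-w^{(l)}\big).
\end{equation}
The $l$-th difference vanishes up to time $l$. On $[l,l+1]$ it solves the truncated system with a forcing term of $L^1$ norm at most $e_l:=\nu_k(l)\,\omega_{k+1}(l)$. By Gronwall's inequality it is bounded by $Ce_l$ there. From time $l+1$ it solves the unforced truncated system. Hence the seminorm $\sum_{m=m_0}^M\mu_k(m)\omega_k(m)$ is at most $Ce_l$ on this difference, and it is at most $CD(m_0)$ on $w^{(m_0)}$. Now \eqref{fl} follows from \eqref{duh}.
\end{proof}

\section{The second-order alignment model}\label{s4}

We turn to the model of \cite{CCP2}:
\begin{equation}\label{cs}
\dot x_i=v_i,\qquad
\dot v_i=\sum_{j}\frac{\chi_{ij}\alpha_{ij}(t)}{N-1}\,\psi\big(|x_i(t)-x_j(t-\tau_{ij}(t))|\big)\big(v_j(t-\tau_{ij}(t))-v_i(t)\big).
\end{equation}
Here $x_i,v_i\in\R^d$, the delays are continuous with values in some interval $[0,\tau]$, and the initial data are continuous on $[-\tau,0]$.

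\begin{defn}[Flocking]
Let $d_X(t):=\max_{i,j}|x_i(t)-x_j(t)|$ and $d_V(t):=\max_{i,j}|v_i(t)-v_j(t)|$. A solution \emph{flocks} if $d_X$ is bounded and $d_V(t)\to0$ as $t\to\infty$.
\end{defn}

\begin{thm}\label{main}
Let $\mathcal G$ be a rooted string of effective depth $g$. Let $0<\eta<1$ and $0\le\rho\le\eta$, and set
\[
\theta:=1+\frac\rho{1-\eta},\qquad\beta_c:=\frac{1-\eta}{1+\theta+\dots+\theta^{g-1}}.
\]
\begin{enumerate}
\item[(i)] Let $0\le\beta\le\beta_c$. If $\psi\in\Psi(\eta,\rho)$ and the weights satisfy $(\mathrm{PE}_\beta)$, then every solution of \eqref{cs} flocks, and $d_V$ decays faster than any power of $t$. No restriction is placed on $\tau$ or $d$.
\item[(ii)] Let $\beta>\beta_c$. Then there are $\psi\in\Psi(\eta,\rho)$, weights satisfying $(\mathrm{PE}_\beta)$, and a solution with $d=1$ and no delays such that $d_V(t)\ge1$ for all $t\ge0$. If $\rho=0$, one can take $\psi(z)=(1+z)^{-\eta}$ or $\psi(z)=(1+z^2)^{-\eta/2}$.
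\end{enumerate}
\end{thm}

\begin{oss}
For $\rho=0$, the condition $\beta\le\beta_c$ reads $\eta+g\beta\le1$. For $\rho=\eta$ we have $\theta=1/(1-\eta)$, and the condition becomes \eqref{curve}. For instance, take a leader addressing one of two agents who listen to each other. Then \eqref{old} requires $\beta<\frac12-\eta$. The exact threshold is $(1-\eta)^2/(2-\eta)$ in the class $\Psi(\eta)$, and $(1-\eta)/2$ for power laws.
\end{oss}

\subsection{Proof of the flocking result}\label{s41}

Let $\ell:=\max\{1,T,\tau\}$. The functions $x_i(\ell t)$ and $\ell v_i(\ell t)$ solve a system of the form \eqref{cs} with influence function $\ell\psi$, and the hypotheses persist with the same exponents. So we assume $T=\tau=1$. The velocities then solve \eqref{lin} with $K=\max\{1,\|\psi\|_\infty\}$, and we use the notation of Section \ref{s3} with $u=v$. Since $(\mathrm{PE}_\beta)$ weakens as $\beta$ grows, we also assume $\beta=\beta_c>0$. Define
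\begin{equation}\label{sig}
\sigma_1:=\beta_c,\qquad\sigma_{h+1}:=\beta_c+\theta\sigma_h,\qquad\text{so that}\quad0<\sigma_1<\dots<\sigma_g=1-\eta.
\end{equation}

Choose a root $r$ with at most $\lfloor N_0/2\rfloor$ roots on each side. We estimate the links $\{k-1,k\}$ with $k>r$; the others are treated by reversing the labels. Every $k>r$ listens to $k-1$. Let $h_k\in\{1,\dots,g\}$ be the number of vertices $j\ge k$ in the block of $k$. If $h_k=1$, then $k$ listens only to $k-1$. Otherwise $h_{k+1}=h_k-1$.

Put $d_k(m):=|x_k(m)-x_{k-1}(m)|$. The velocities and the initial positions are bounded. Hence there is $B$ such that, for $t\in[m,m+3]$, the arguments of $\psi$ on the link $\{k-1,k\}$ differ from $d_k(m)$ by at most $B$. Define
\begin{gather*}
w_k(m):=\min\{\psi(z):\ z\ge0,\ |z-d_k(m)|\le B\},\qquad f_k(m):=w_k(m)\,\omega_k(m),\\
Y_k(m):=1+d_k(0)+\sum_{0\le l<m}\omega_k(l).
\end{gather*}
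The sequence $Y_k$ is nondecreasing and $Y_k(m)\ge1+d_k(m)$. The lower bound on $\psi$ therefore gives
\begin{equation}\label{om}
\omega_k(m)\le CY_k(m)^\eta f_k(m).
\end{equation}
By $(\mathrm{PE}_\beta)$ and \eqref{rho},
\[
\mu_k(m)\ge c(1+m)^{-\beta}w_k(m),\qquad\nu_k(m)\le CY_{k+1}(m)^\rho\,w_{k+1}(m).
\]
Thus \eqref{fl} yields
\begin{equation}\label{fl2}
\sum_{m=m_0}^M\frac{f_k(m)}{(1+m)^\beta}\le C\Big(D(m_0)+Y_{k+1}(M)^\rho\sum_{m=m_0}^Mf_{k+1}(m)\Big),
\end{equation}
where the last term is absent if $h_k=1$.

We use \eqref{fl2} twice: first to bound the growth of each link, and then to contract the velocities.

\begin{lem}\label{growth}
For $k>r$ we have $Y_k(M)=o\big(M^{\sigma_{h_k}/(1-\eta)}\big)$ as $M\to\infty$.
\end{lem}

\begin{proof}
Let $F_k(M):=1+\sum_{m=0}^Mf_k(m)$. By concavity and \eqref{om},
\[
Y_k(m+1)^{1-\eta}-Y_k(m)^{1-\eta}\le Y_k(m)^{-\eta}\omega_k(m)\le Cf_k(m).
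\]
Hence $Y_k(M)^{1-\eta}\le CF_k(M)$, and it suffices to prove $F_k(M)=o(M^{\sigma_{h_k}})$.

If $h_k=1$, then $\sum_m(1+m)^{-\beta}f_k(m)<\infty$ by \eqref{fl2}. Since $\beta>0$, Kronecker's lemma gives $F_k(M)=o(M^\beta)$. If $h_k>1$, then \eqref{fl2} with $m_0=0$ gives
\[
F_k(M)\le CM^\beta Y_{k+1}(M)^\rho F_{k+1}(M)\le CM^\beta F_{k+1}(M)^\theta.
\]
The claim follows from \eqref{sig} by induction on $h_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
We claim that, for $M\ge1$,
\begin{equation}\label{dy}
\sum_{m=M}^{2M}f_k(m)\le CM^{\sigma_{h_k}}D(M).
\end{equation}
For $h_k=1$ this is \eqref{fl2} on the range $[M,2M]$. For $h_k=h+1$, the same inequality, Lemma \ref{growth} and induction bound the sum by
\[
CM^\beta\big(1+M^{\rho\sigma_h/(1-\eta)}M^{\sigma_h}\big)D(M)\le CM^{\sigma_{h+1}}D(M).
\]
This proves \eqref{dy}.

We now combine \eqref{om}, \eqref{dy} and Lemma \ref{growth}. Since $\eta>0$ and $\sigma_{h_k}\le1-\eta$,
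\[
\sum_{m=M}^{2M}\omega_k(m)\le CY_k(2M)^\eta M^{\sigma_{h_k}}D(M)=o\big(M^{\sigma_{h_k}/(1-\eta)}\big)D(M)=o(M)\,D(M).
\]
The final bound also holds for the links on the other side of $r$. Moreover, $D(2M)\le D(m)\le\sum_{k=1}^n\omega_k(m)$ for $M\le m\le2M$. Summing over $m$, we obtain $D(2M)\le o(1)D(M)$. So $D$, and with it $d_V$, decays faster than any power. Finally, $d_X(t)\le d_X(0)+\int_0^\infty d_V<\infty$.
\end{proof}

\begin{oss}[Case $\beta=0$]
Under $(\mathrm{PE}_0)$, flocking on a rooted string holds for every positive, bounded, continuous $\psi$ whose running minimum $\psi_*(z):=\min_{[0,z]}\psi$ is not integrable. Indeed, \eqref{fl} gives
\[
\int_{Y_k(0)}^{Y_k(\infty)}\psi_*(z+B)\,dz\le\sum_mf_k(m)\le C\Big(D(0)+\sum_m\omega_{k+1}(m)\Big),
\]
with no last sum for $k=n$. By induction from the ends of the string, every series $\sum_m\omega_k(m)$ converges, and flocking follows. The corresponding condition in \cite{CCP2} is $\int_0^\infty\psi_*^{\gamma_r}=\infty$.
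\end{oss}

\subsection{Proof of optimality}

We prescribe the trajectories and solve the equations for the weights. To verify the excitation condition we use the following observation.

\begin{lem}\label{phase}
Let $\varphi$ be $C^1$ on a compact interval $J$, with $a\le|\dot\varphi|\le C_0a$ and $a|J|\ge8\pi$. Then each of the sets $\{\sin\varphi\ge\frac12\}$ and $\{\sin\varphi\le-\frac12\}$ contains disjoint intervals of length at least $1/(C_0a)$, whose total length is at least $|J|/(4\pi C_0)$.
\end{lem}

\begin{proof}
The function $\varphi$ is monotone and its range has length at least $a|J|$. The range therefore contains at least $a|J|/(2\pi)-2\ge a|J|/(4\pi)$ full components of $\{\sin\ge\frac12\}$, and likewise of $\{\sin\le-\frac12\}$. Each component has length greater than $1$, so crossing it takes time at least $1/(C_0a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
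If $\rho=0$, let $\psi$ be either power law. If $\rho>0$, let
\[
\psi(z):=(1+z)^{-\eta}+(1+z)^{\rho-\eta}(\sin e^z)_+ .
\]
In both cases $\psi\in\Psi(\eta,\rho)$.

\emph{The trajectories.} With $\sigma_h$ as in \eqref{sig}, put $y_k:=\sigma_{g+1-k}/(1-\eta)$. Then $1=y_1>\dots>y_g>0$ and
\begin{equation}\label{yk}
(1-\eta)y_k=\beta_c+(1-\eta+\rho)y_{k+1}\quad(k<g),\qquad(1-\eta)y_g=\beta_c.
\end{equation}
Fix $\epsilon\in(0,1)$ with $\epsilon\le\beta-\beta_c$, and also $\epsilon\le1-y_2$ if $g\ge2$. Let $\lambda\in\{\frac12,1\}$. Write $s:=t+t_0$, where $t_0$ is large, and set
\[
d_1:=s+s^{1-\epsilon},\qquad d_k:=s^{y_k}\quad(2\le k\le g),\qquad X_k:=\lambda d_1+d_2+\dots+d_k.
\]
Then $-\ddot X_k\asymp s^{-1-\epsilon}$ for every $k$.

\emph{The weights.} Let $\Phi_k:=\psi(d_k)\dot d_k$ for $k\le g$ and $\Phi_{g+1}:=0$. Define $\alpha_k>0$ by
\begin{equation}\label{design}
(N-1)\ddot X_k=-\alpha_k\Phi_k+\Phi_{k+1},\qquad\text{that is,}\quad\alpha_k=\frac{\Phi_{k+1}+(N-1)|\ddot X_k|}{\Phi_k}.
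\end{equation}
At all times,
\[
cs^{(1-\eta)y_k-1}\le\Phi_k\le Cs^{(1-\eta+\rho)y_k-1}.
\]
By \eqref{yk}, $\alpha_k\le Cs^{-\beta_c}\le1$ if $t_0$ is large.

If $\rho=0$, call every time \emph{good} for $k$. If $\rho>0$, call a time good for $k$ when $\sin e^{d_k}\le-\frac12$ and, in case $k<g$, also $\sin e^{d_{k+1}}\ge\frac12$. At a good time, $\Phi_k$ is comparable to its lower bound and, if $k<g$, $\Phi_{k+1}$ is comparable to its upper bound. So \eqref{yk} gives $\alpha_k\ge cs^{-\beta_c}$ for $k<g$, and $\alpha_g\ge cs^{-\beta_c-\epsilon}$. In both cases $\alpha_k\ge cs^{-\beta}$.

The phases $\varphi_k:=e^{d_k}$ have $\ddot\varphi_k/\dot\varphi_k$ bounded, $\dot\varphi_k\to\infty$, and $\dot\varphi_k/\dot\varphi_{k+1}\to\infty$. For $k<g$, apply Lemma \ref{phase} to $\varphi_{k+1}$ on a unit interval, and then to $\varphi_k$ on each resulting subinterval. For $k=g$, one application suffices. If $t_0$ is large, it follows that the good times have measure at least $c$ in every unit interval. Thus each $\alpha_k$ satisfies $(\mathrm{PE}_\beta)$ with $T=1$.

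\emph{Placement in $\mathcal G$.} By the definition of $g$, one of the following cases occurs.
\begin{itemize}
\item A block without roots has $g$ agents. Label them $1,\dots,g$ in order of distance from the roots, and set $\lambda=1$ and $x_k=X_k$. The agents lying on the same side of this block as the roots receive nothing from it. We keep them at rest at the origin.
\item There are $2g+1$ roots. Label them $-g,\dots,g$, and set $\lambda=1$, $x_0=0$ and $x_{\pm k}=\pm X_k$.
\item There are $2g$ roots. Label them $-g,\dots,-1,1,\dots,g$, and set $\lambda=\frac12$ and $x_{\pm k}=\pm X_k$.
\end{itemize}
Agent $k$, and agent $-k$ if present, gives weight $\alpha_k$ to its inner neighbour, which is at distance $d_k$. All other arcs have weight $1$. The equations of these agents are exactly \eqref{design}, and in the second case the two forces on agent $0$ cancel. The agents not yet specified do not influence the specified ones, so we let them evolve from arbitrary data. We obtain a solution with $d_V\ge\dot d_1\ge1$.
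\end{proof}

\section{General rooted digraphs}\label{s5}

For $\gamma\ge2$, let $q:=\gamma-1$. The digraph $\mathcal T_\gamma$ consists of a two-way string $-q,\dots,q$ and a leader $*$. The leader listens to nobody, and only agent $0$ listens to the leader. Thus $\mathcal T_\gamma$ has $2\gamma$ vertices, its only root is $*$, and $\gamma_*=\gamma$.

\begin{thm}\label{general}
Let $\eta>0$ and $\beta\ge0$.
\begin{enumerate}
\item[(i)] Let $\mathcal G$ have a root $r$ with $(\eta+\beta)\gamma_r\le1$. If $\psi\in\Psi(\eta)$ and the weights satisfy $(\mathrm{PE}_\beta)$, then every solution of \eqref{cs} flocks.
\item[(ii)] Let $\gamma\ge2$ and $(\eta+\beta)\gamma>1$. On $\mathcal T_\gamma$ there are a nonmonotone $\psi\in\Psi(\eta)$, weights satisfying $(\mathrm{PE}_\beta)$, and a solution with $d=1$ and no delays such that $d_X(t)\ge ct$.
\end{enumerate}
\end{thm}

\begin{oss}
If the leader addresses agent $-q$ instead of agent $0$, the digraph is a string with $g=2\gamma-1$. Suppose that $1/\gamma<\eta<1$ and that \eqref{curve} holds for this $g$. Then flocking is guaranteed with the leader at the end, but not with the leader in the middle. We do not determine the flocking region of $\mathcal T_\gamma$ for power-law influence functions.
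\end{oss}

\subsection{Proof of the threshold}

On a string, the outer links stay short by Lemma \ref{growth}. On $\mathcal T_\gamma$, one arm can store a velocity different from the leader's while the links of the other arm are stretched. We first carry this out for a linear system.

\begin{lem}\label{tree}
Let $1/\gamma<\varsigma<1$. On some half-line $t\ge t_*$ there are piecewise constant functions $\kappa(t)\asymp t^{-\varsigma}$ and $a_{ij}(t)\in\{\kappa(t),1\}$, with $\kappa\le1$ and switching times at least $1$ apart, that have the following property. The system
\begin{equation}\label{relax}
\dot w_i=\sum_j\chi_{ij}a_{ij}(t)(w_j-w_i)
\end{equation}
on $\mathcal T_\gamma$ has a solution with values in $[0,1]$ whose averages $\bar w_i:=\lim_{t\to\infty}t^{-1}\int_{t_*}^tw_i$ exist and differ for adjacent agents.
\end{lem}

\begin{proof}
Say that $i$ \emph{follows} $j$ when $a_{ij}=1$. Each agent will follow at most one neighbour, and all other arcs have weight $\kappa$. Then $\dot w_i=w_j-w_i+O(\kappa)$ if $i$ follows $j$, and $\dot w_i=O(\kappa)$ if $i$ follows nobody. Suppose that, on an interval $[s,t]$ where $\kappa$ is constant, a fixed chain of such relations leads from $i$ to an agent $j$ who follows nobody. Induction along the chain gives
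\begin{equation}\label{follow}
|w_i(t)-w_j(t)|\le C\big(\kappa+e^{-(t-s)/2}\big).
\end{equation}

\emph{The schedule.} Choose $\epsilon\in(0,\frac14)$ with $\varsigma(\gamma-2\epsilon)>1$. Then choose $p$ with $p(1-\varsigma)\ge1$ and $p\varsigma(1-\epsilon)>1$. For $l\ge l_0$, where $l_0$ is large, \emph{stage} $l$ is the interval $[l^p,(l+1)^p]$, of length $\Delta_l$. On it we set $\kappa:=l^{-p\varsigma}$ and $L:=\kappa^{-\epsilon}$, so that $\Delta_l\ge1/\kappa$. The stage consists of $q\lceil\Delta_l\kappa^{1-\epsilon}\rceil$ \emph{rounds} of equal length $P\asymp\kappa^{\epsilon-1}$, followed by a final interval of length $L$. Note that $L=o(P)$ and $\kappa P=o(1)$.

We describe an even stage; odd stages are mirror images. Throughout the stage, $k$ follows $k+1$ for $1\le k<q$. The rounds take the types $j=1,\dots,q$ cyclically.
\begin{itemize}
\item During the first $L$ time units of a round, $0$ follows $*$, and $-k$ follows $-k+1$ for $1\le k\le q$.
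\item During the rest of a round of type $j$, agent $-k$ follows $-k+1$ for $0\le k<j$.
\item During the final interval, $k$ follows $k+1$ for $-q\le k<q$.
\end{itemize}
We start at $t_*=l_0^p$ with $w_*=0$ and all other values equal to $1$.

\emph{The stored value survives.} Let $Z:=\sum_{k=1}^q\kappa^{q-k}w_k=w_q+O(\kappa)$. During the rounds, the derivative telescopes to $\dot Z=\kappa^q(w_0-w_1)$. In the second part of a round we have $w_1-w_0=\dot w_0+O(\kappa)$, whose integral over any subinterval is $O(1)$. So $Z$ varies by at most $C\kappa^qL$ within a round. In the final interval $w_q$ varies by at most $\kappa L$. Over the whole stage, $w_q$ therefore varies by at most
\[
C\big(\kappa^{\gamma-2\epsilon}\Delta_l+\kappa^{1-\epsilon}\big).
\]
At the end of the stage, $|w_{-q}-w_q|\le C\kappa$ by \eqref{follow}. All these errors are summable in $l$, by the choice of $\epsilon$ and $p$. Hence, if $l_0$ is large, there is $m\ge\frac12$ such that $w_q=m+o(1)$ on even stages and $w_{-q}=m+o(1)$ on odd stages.

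\emph{The averages.} Consider a round of type $j$ in an even stage, after its first $2L$ time units. By \eqref{follow}, $w_k=m+o(1)$ for $k>-j$. The agents $k\le-j$ had values $O(\kappa)$ after the first part and have followed nobody since, so $w_k=O(\kappa P)=o(1)$. Thus, for $0\le k\le q$, the stage average of $w_k$ is $m+o(1)$ and that of $w_{-k}$ is $m(1-k/q)+o(1)$. Since $\Delta_{l+1}/\Delta_l\to1$ and $\Delta_l=o(l^p)$, we conclude that
\[
\bar w_{\pm k}=m\Big(1-\frac k{2q}\Big),\qquad\bar w_*=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
(i) We use the contraction estimate of \cite[Section 4]{CCP2}, whose short derivation we recall. Normalize $T=\tau=1$ as in Section \ref{s41}. Write $\gamma=\gamma_r$ and $\kappa_m:=(1+m)^{-\beta}(1+d_X(m))^{-\eta}$. Let $u\ge0$ be a solution from time $m$ of the linear system satisfied by the velocities. By Lemma \ref{basic}(ii) and induction on $k$, an agent at distance $k$ from $r$ has $u_i\ge c\kappa_m^ku_r(m)$ on $[m+2k,m+2\gamma+1]$.

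For a unit vector $e$, let $[a,b]$ be the smallest interval containing the values $\langle v_i,e\rangle$ on $[m-1,m]$. Applying the bound to $b-\langle v_i,e\rangle$ and to $\langle v_i,e\rangle-a$, for every $e$, gives
\[
D(m+2\gamma+1)\le(1-c\kappa_m^\gamma)D(m).
\]
Since $d_X(m)=O(m)$, we have $\kappa_m^\gamma\ge c/(1+m)$, and so $D\to0$. But then $d_X(m)=o(m)$, and $m\kappa_m^\gamma\to\infty$ because $\eta>0$. Hence $D$ decays faster than any power, and the solution flocks.

(ii) Decreasing $\eta$ and $\beta$ strengthens the hypotheses, so we may assume that $\varsigma:=\eta+\beta$ lies in $(1/\gamma,1)$. Take $\kappa$, $a_{ij}$ and $w$ from Lemma \ref{tree}, and let $y_i(t):=\int_{t_*}^tw_i$. There is $c_0>0$ such that $|y_i-y_j|\ge2c_0t$ for adjacent agents and large $t$.

\emph{The nonlinear system.} Let $H(z):=\pi(\sin z)_+$, which has mean value $1$, and put
\[
\psi_0(z):=(1+z)^{-\eta}+H(e^z),\qquad\zeta(z):=\min\{1,(2-|z|)_+\}.
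\]
For a large $t_0$, we solve
\[
\dot x_i=v_i,\qquad\dot v_i=\sum_j\chi_{ij}B_{ij}(v_j-v_i),\qquad(x,v)(t_0)=(y,w)(t_0),
\]
where $d_{ij}:=|x_i-x_j|$ and
\[
B_{ij}:=(a_{ij}-\kappa)H(e^{d_{ij}})+\kappa H(-e^{d_{ij}})+\psi_0(d_{ij})\,\zeta\big(t^2(v_j-v_i)\big).
\]
The coefficients are bounded and nonnegative. So the solution is global, with $0\le v_i\le1$ and $d_{ij}\le t$.

\emph{The links grow linearly.} Consider the maximal interval starting at $t_0$ on which $d_{ij}\ge c_0t$ for all adjacent pairs. There the sign $s_{ij}$ of $x_j-x_i$ is constant, and $\dot d_{ij}=s_{ij}(v_j-v_i)$. Set
\[
G_\pm(z):=-\int_z^\infty\big(H(\pm e^{z'})-1\big)\,dz',\qquad
\xi_i:=\sum_j\chi_{ij}s_{ij}\big[(a_{ij}-\kappa)G_+(d_{ij})+\kappa G_-(d_{ij})\big].
\]
Since $H-1$ has a bounded primitive, integration by parts gives $G_\pm(z)=O(e^{-z})$. Hence $\xi_i=O(e^{-c_0t})$. Between switching times,
\[
\dot v_i=\sum_j\chi_{ij}a_{ij}(v_j-v_i)+\dot\xi_i+O(t^{-2}).
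\]
Thus $v-w-\xi$ solves \eqref{relax} with a forcing term $O(t^{-2})$, an initial value $O(e^{-c_0t_0})$, and jumps $O(e^{-c_0t})$ at the switching times. The constants do not depend on $t_0$. The flow of \eqref{relax} does not increase the maximum norm, so $|v-w|\le C/t_0$ and $|x-y|\le Ct/t_0$. For large $t_0$ this gives $d_{ij}\ge\frac32c_0t$. The maximal interval is therefore $[t_0,\infty)$.

\emph{The weights.} Since $\kappa(t)(1+t)^\eta$ is bounded, there is $\Theta\ge1$ with $B_{ij}\le\Theta\psi_0(d_{ij})$. Define
\[
\psi:=(N-1)\Theta\psi_0\in\Psi(\eta),\qquad\alpha_{ij}(t):=\frac{B_{ij}(t)}{\Theta\psi_0(d_{ij}(t))}\in[0,1].
\]
Then $(x,v)$ solves \eqref{cs} without delays.

To check $(\mathrm{PE}_\beta)$, fix an arc and a time $t\ge t_0$. The accelerations are bounded. So we can split $[t,t+1]$ into intervals $J$ of length $\asymp t^{-2}$, on each of which $V:=v_j-v_i$ varies by at most $t^{-2}/8$. If $|V|\le t^{-2}/2$ somewhere in $J$, then the factor $\zeta$ equals $1$ on $J$, and $\alpha_{ij}\ge1/\Theta$ there. Otherwise the phase $\varphi:=e^{d_{ij}}$ has speed at least $e^{c_0t}/(2t^2)$ on $J$, and this speed varies by a bounded factor. By Lemma \ref{phase}, $\sin\varphi\le-\frac12$ on a fixed fraction of $J$. At these times $B_{ij}\ge\kappa$ and $\psi_0(d_{ij})\le Ct^{-\eta}$, so $\alpha_{ij}\ge ct^{-\beta}$.

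Hence $\int_t^{t+1}\alpha_{ij}\ge ct^{-\beta}$ for all $t\ge t_0$. Moving the time origin to $t_0$ completes the proof.
\end{proof}

\end{document}
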